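# When One Stratification Variable Attains the Maximum Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratification is an inexpensive way to improve a subsample estimator. Maximum-variance-reduction stratification (MVRS) ranks the observations by the first principal component of their influence functions and cuts the ranking into $k$ equal groups. We determine when this one-dimensional rule is optimal among all divisions of the data into $k$ equal strata. The main tool is an inequality, with the best possible constant, between what a stratification gains in the remaining directions and what it loses in the leading one. For a normal influence function with leading eigenvalues $\lambda_1\ge\lambda_2$, the answer does not depend on the dimension and is exact to within one stratum. With $k_*=\{\pi\lambda_1/(2\lambda_2)\}^{1/2}$, MVRS is optimal for $k\le k_*$ and is not optimal for $k\ge k_*+1$. Beyond $k_*$, its shortfall is at most $2\lambda_2\log(k/k_*)$, and this bound is asymptotically attained. We also obtain asymptotically sharp thresholds for elliptical influence functions and carry the conclusions over to the pilot-based design on a finite dataset.

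**Keywords:** Influence function, M-estimation, Principal points, Stratified subsampling

## 1 Introduction

Fitting a model to a massive dataset is often too expensive, and a common remedy is to fit it to a well-chosen subsample. Most work on this problem concerns the sampling probabilities. Examples include leverage sampling (Ma et al., 2015), A-optimal subsampling (Wang et al., 2018) and its second-order refinement (Wang and Xi, 2026).

Stratification offers a separate source of efficiency. It has been applied along a selected direction in Monte Carlo integration (Glasserman et al., 1999), to quantization cells (Corlay and Pagès, 2015), and to clusters of training examples (Zhao and Zhang, 2014). For M-estimation, Wang, Wang and Hu (2026) proved that stratification never increases the asymptotic variance. They proposed MVRS, which uses only the first principal component of the influence function, as an affordable substitute for clustering the full influence vectors. Their theory compares MVRS with unstratified sampling. It does not say whether the variance reduction is the maximum possible.

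The closest results concern principal points, the population version of $k$-means, in which the cell probabilities are free. Flury (1990) showed that the two principal points of an elliptical distribution lie on the first principal axis. Tarpey et al. (1995) showed that $k$ principal points span a leading principal subspace, and Luschgy and Pagès (2002) gave the counterpart for Gaussian processes. These subspace theorems do not say when the subspace is a line. Competing patterns have been compared numerically (Tarpey, 1998), but global optimality is hard to establish, and even the three-point problem for the standard normal law is the subject of recent work (Gou and Long, 2026). We know of no sharp criterion for general $k$, with either free or equal cell probabilities.

This paper gives such a criterion for strata of equal probability. Below a critical number of strata, the other $d-1$ coordinates of the influence function are of no use, however large $d$ is. Above it, MVRS is improved by tilting its boundaries alternately in opposite directions. Buckling of this kind is familiar from local stability analyses of self-organizing maps (Ritter and Schulten, 1988) and ion chains (Fishman et al., 2008). Our main contribution is the global statement that, until the buckling threshold is nearly reached, no partition of any shape does better.

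Section 2 formulates the problem and presents the basic inequality. Section 3 derives the thresholds and treats the pilot-based design. Section 4 gives numerical values, and Section 5 concludes. All proofs are in the Appendix.

## 2 Theoretical Framework and the Optimality of One Variable

### 2.1 Stratified Subsampling Framework

Let $X_1,\dots,X_N$ be independent copies of $X$, and let $\hat\theta_N\in\mathbb R^d$, $d\ge2$, minimize $N^{-1}\sum_i l(X_i;\theta)$. Write $\hat\varphi_i=H_N^{-1}\dot l(X_i;\hat\theta_N)$, where $H_N$ is the average Hessian at $\hat\theta_N$. Divide the data into $k\ge 2$ strata $A_1,\dots,A_k$ of equal size. Draw $n/k$ observations uniformly with replacement from each, and let $\hat\theta_n^{\rm str}$ minimize the subsample loss. The following case of Theorem 1 of Wang, Wang and Hu (2026) supplies our design criterion.

**Proposition 1.** *Under Assumptions 1–5 of that paper, as $n,N\to\infty$, $\sqrt n(V_N^{\rm str})^{-1/2}(\hat\theta_n^{\rm str}-\hat\theta_N)\to N(0,I)$ in distribution, where*
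$$V_N^{\rm str}=\frac1N\sum_{j=1}^k\sum_{i\in A_j}(\hat\varphi_i-\bar\varphi_j)^{\otimes2}$$
*and $\bar\varphi_j$ is the mean of the $\hat\varphi_i$ in $A_j$.*

We minimize $\operatorname{tr}V_N^{\rm str}$, beginning with the population problem. Let $\varphi$ be the population influence function. It has mean zero and covariance eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, with orthonormal eigenvectors $u_1,\dots,u_d$. Put $S=u_1^{\rm T}\varphi$ and $Y=\varphi-Su_1$. Throughout, the distribution function $F$ of $S$ is continuous.

A *stratification* is any random variable $J$, jointly distributed with $X$, that is uniform on $\{1,\dots,k\}$. Its strata may have any shape and may be randomized. It lowers the trace of the covariance matrix by
$$R(J)=\mathbb E\|\mathbb E(\varphi\mid J)\|^2 .$$
MVRS is $J^{\rm mvrs}=\lceil kF(S)\rceil$, and its *shortfall* is
$$G_k=\sup_JR(J)-R(J^{\rm mvrs}).$$
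Thus MVRS attains the maximum variance reduction exactly when $G_k=0$. Refining strata cannot lower $R$, so the supremum also dominates all designs whose stratum probabilities are multiples of $1/k$.

### 2.2 A Sharp Inequality Between Gain and Loss

Let $q_j=\mathbb E(S\mid J^{\rm mvrs}=j)$, $\Delta_j=q_{j+1}-q_j$ and $\Delta=\min_j\Delta_j>0$. For a competitor $J$, put $a_j=\mathbb E(S\mid J=j)$ and $b_j=\mathbb E(Y\mid J=j)$. Its loss in the leading direction and its gain in the other directions are
$$L(J)=\frac1k\sum_{j=1}^k(q_j^2-a_j^2),\qquad B(J)=\frac1k\sum_{j=1}^k\|b_j\|^2 .$$

**Assumption 1.** There is a $\tau>0$ such that, for all $x\in\mathbb R$ and $v\in\mathbb R^d$,
$$\mathbb E(x-S-v^{\rm T}Y)_+\le\mathbb E(x-S)_++\tau\|v\|^2/2 .$$

**Assumption 2.** The influence function is elliptical: $\varphi=\sum_i\sqrt{\lambda_i}Z_iu_i$, where $Z$ is spherically symmetric and $\mathbb P(Z=0)=0$.

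Assumption 1 says that tilting the stratification variable has only a second-order effect on its tail expectations. It implies $\mathbb E(Y\mid S)=0$. Assumption 2 holds, for example, for least squares with centered elliptical covariates and independent continuous errors.

**Proposition 2.** *Assumption 1 holds in each of the following cases.*

*(a) Assumption 2 holds. Then one may take $\tau=\lambda_2\mathbb E|S|/(2\lambda_1)$.*

*(b) Given some variable $\xi$, $S$ and $Y$ are independent, $Y$ has mean zero, and $S$ has a density bounded by $m(\xi)$. Then one may take for $\tau$ the largest eigenvalue of $\mathbb E\{m(\xi)Y^{\otimes2}\}$, if this is finite.*

**Theorem 1.** *Under Assumption 1, every stratification satisfies $R(J)-R(J^{\rm mvrs})=B(J)-L(J)$ and*
$$B(J)\le\frac{4k\tau}{\Delta}\,L(J).\tag{1}$$
*Hence $G_k=0$ if $\Delta\ge4k\tau$. If $\Delta>4k\tau$, MVRS is the only optimal stratification, up to labels and null sets. For each $k\ge2$, neither (1) nor the condition for $G_k=0$ remains valid with a constant smaller than 4.*

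The dimension does not appear in (1). Many weak directions cannot be combined to beat MVRS, even if together they carry most of the variance.

## 3 The Critical Number of Strata

### 3.1 Elliptical Influence Functions

Let $I_j=-(q_1+\dots+q_j)$, which is positive for $0<j<k$. Define
$$\underline\rho_k=\max_{\beta\ne0,\ \beta_0=\beta_k=0}\frac{\sum_{j=1}^k(\beta_j-\beta_{j-1})^2}{\sum_{j=1}^{k-1}\Delta_j\beta_j^2/I_j},\qquad \overline\rho_k=\frac{2k\,\mathbb E|S|}{\Delta}.\tag{2}$$
Under Assumption 2, both depend only on $k$ and the law of $Z_1$.

**Theorem 2.** *Under Assumption 2, the following statements hold.*

*(a) If $\lambda_1/\lambda_2\ge\overline\rho_k$, then $G_k=0$. If $\lambda_1/\lambda_2<\underline\rho_k$, then $G_k>0$.*

*(b) Always $G_2=0$, and $G_3=0$ if and only if $\lambda_1\ge3\lambda_2$.*

*(c) Suppose that the density $f$ of $Z_1$ is nonincreasing on $(0,\infty)$ and slowly varying at zero. Let $Q(p)$ be the $(1/2+p)$-quantile of $Z_1$. Then, as $k\to\infty$,*
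$$\underline\rho_k\sim\overline\rho_k\sim 2k\,\mathbb E|Z_1|/Q(1/k).$$

For a bounded unimodal density, the threshold in (c) is asymptotic to $2f(0)\mathbb E|Z_1|\,k^2$. For least squares with normal covariates and errors, $Z_1$ is a product of two independent standard normal variables. Then $f(x)\sim\pi^{-1}\log(1/x)$ at zero and $\mathbb E|Z_1|=2/\pi$, so the threshold is asymptotic to $4\pi^{-2}k^2\log k$.

### 3.2 Normal Influence Functions

In the normal case no asymptotic approximation is needed, and the shortfall can be bounded for every $k$.

**Theorem 3.** *Let $\varphi$ be normal, and put $k_*=\{\pi\lambda_1/(2\lambda_2)\}^{1/2}$.*

*(a) If $k\le k_*$, then $G_k=0$. If $k\ge k_*+1$, then $G_k>0$.*

*(b) For all $k\ge k_*$,*
$$G_k\le2\lambda_2\log(k/k_*).\tag{3}$$

*(c) Suppose that $k_*\to\infty$, $k/k_*\to\infty$, and $\lambda_2$ has multiplicity at least $\lfloor k/k_*\rfloor$. Then the ratio of the two sides of (3) tends to one.*

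Part (a) decides the question for all but at most one value of $k$. The bound (3) is accurate at both ends: it vanishes at the transition, and its growth cannot be improved far beyond it.

### 3.3 The Pilot-Based Design on a Finite Dataset

In practice MVRS ranks scores $\tilde S_i$ computed from a pilot subsample. We compare it with a competitor that knows $\hat\theta_N$ and searches all partitions of the $N$ observations into $k$ equal strata. Let $\varphi_i$ and $S_i$ be the values of $\varphi$ and $S$ at $X_i$. Let $V_N^{\rm mvrs}$ be the matrix $V_N^{\rm str}$ for the strata obtained by ranking the $\tilde S_i$.

**Theorem 4.** *Fix $k$, and let $N\to\infty$ through multiples of $k$. If $N^{-1}\sum_i\{\|\hat\varphi_i-\varphi_i\|^2+(\tilde S_i-S_i)^2\}\to0$ in probability, then*
$$\operatorname{tr}V_N^{\rm mvrs}-\min_{A_1,\dots,A_k}\operatorname{tr}V_N^{\rm str}\to G_k\quad\text{in probability.}$$

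Suppose that the estimates of the parameter, the Hessian and $u_1$ are consistent, and that $\dot l(X;\theta)$ is Lipschitz in $\theta$ with a square-integrable constant. Then the hypothesis holds. Whenever $G_k=0$, one ranking therefore achieves asymptotically the same variance as exhaustive search.

## 4 Numerical Illustration

Table 1 evaluates Theorems 2(b) and 3(a). Its last four columns correspond to numbers of strata used by Wang, Wang and Hu (2026). The entries are conservatively rounded bounds, and no simulation is involved.

**Table 1.** Optimality of MVRS for a normal influence function.

| $k$ | 3 | 5 | 10 | 50 | 100 |
|---|---|---|---|---|---|
| Optimal if $\lambda_1/\lambda_2\ge$ | 3 | 16.0 | 63.7 | 1592 | 6367 |
| Not optimal if $\lambda_1/\lambda_2<$ | 3 | 10.1 | 51.5 | 1528 | 6239 |

Exact optimality requires a large eigenvalue ratio, but the cost of missing it is moderate. For example, if $\lambda_1=20\lambda_2$ and $k=10$, then (3) gives $G_k<0.06\lambda_1$.

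## 5 Conclusion and Discussion

We have shown that MVRS is exactly optimal up to a critical number of strata. For normal influence functions this number is about $1.25\sqrt{\lambda_1/\lambda_2}$, and it can be estimated from the pilot covariance matrix that MVRS already computes.

Theorems 1–3 also apply to sampling probabilities proportional to a positive function $w(X)$ with $\mathbb Ew(X)=1$. One replaces $\varphi$ by $\varphi/w$ and $\mathbb P$ by the sampling law $w\,{\rm d}\mathbb P$. The resulting strata are quantile groups of a component of $\varphi/w$. They differ from those of the non-uniform MVRS algorithm, about which we make no optimality claim.

Two questions remain open. The first is the sharp threshold when the stratum probabilities are also optimized. The second concerns models such as logistic regression, where $\mathbb E(Y\mid S)$ need not vanish and a curved stratification variable may be required.

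## Appendix A. Proof of Theorem 1

The theorem rests on a deterministic lemma. Its hypothesis resembles the subset inequalities of Queyranne (1993), with vectors in place of processing times.

**Lemma 1.** *Let $q_j,a_j\in\mathbb R$ and $b_j\in\mathbb R^d$, with $\Delta_j=q_{j+1}-q_j\ge1$ and $\sum a_j=\sum q_j$. Suppose that, for every $T\subset\{1,\dots,k\}$,*
$$\Big\|\sum_{j\in T}b_j\Big\|^2\le2\Big(\sum_{j\in T}a_j-\sum_{j\le|T|}q_j\Big).\tag{A.1}$$
*Then $\sum\|b_j\|^2\le4\sum(q_j^2-a_j^2)$.*

*Proof.* Relabel the pairs $(a_j,b_j)$ so that $a_1\le\dots\le a_k$. For $0\le j\le k$, put
$$\beta_j=\sum_{i\le j}b_i,\qquad e_j=2\sum_{i\le j}(a_i-q_i),\qquad \sigma_j=e_j-\|\beta_j\|^2 .$$
By (A.1), $\sigma_j\ge0$. Let $r_j=\sqrt{e_j}$, so that $r_0=r_k=0$. Summation by parts gives
$$\sum_j(q_j^2-a_j^2)=\sum_{j=1}^{k-1}\Delta_je_j-\frac14\sum_{j=1}^k(e_j-e_{j-1})^2=\frac12\sum_{j=1}^{k-1}e_j(\Delta_j+a_{j+1}-a_j).\tag{A.2}$$

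Regard $0,\dots,k$ as the vertices of a path. Define
$$\psi(t)=t-t^2,\qquad \delta(r,x)=(r-x)^2\{(r+x)^2-1\}.$$
For adjacent vertices $i,j$, set
$$\gamma_{ij}=-\beta_i^{\rm T}\beta_j,\qquad s_{ij}=r_ir_j-\gamma_{ij}\ge0,\qquad h_{ji}=\gamma_{ij}-e_ie_j-\psi(e_j),$$
$$c_{ij}=h_{ij}+h_{ji}=\delta(r_i,r_j)-2s_{ij}.$$
For interior vertices, put $w_j=\sigma_j+2(\Delta_j-1)e_j\ge0$. Expanding $\|b_j\|^2=\|\beta_j-\beta_{j-1}\|^2$ and using (A.2) shows that the lemma is equivalent to
$$\sum_{\rm edges}c_{ij}\le2\sum_{j=1}^{k-1}w_j.\tag{A.3}$$

*Step 1: exchanging two adjacent strata.* For $0<j<k$, let
$$\beta_j'=\beta_{j-1}+\beta_{j+1}-\beta_j,\qquad e_j'=e_j+2(a_{j+1}-a_j)=2\Delta_j+e_{j-1}+e_{j+1}-e_j .$$
Then $e_j'\ge e_j$, and (A.1) with $T=\{1,\dots,j-1,j+1\}$ gives $\|\beta_j'\|^2\le e_j'$. Define
$$z_j=\sqrt{e_je_j'},\qquad P_j=\psi(e_j)+z_j^2+\beta_j^{\rm T}\beta_j' .$$
Direct substitution and the Cauchy–Schwarz inequality give, respectively,
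$$h_{j,j-1}+h_{j,j+1}=w_j-P_j,\qquad P_j\ge\psi(e_j)-\psi(z_j).\tag{A.4}$$

*Step 2: a bound at one vertex.* Suppose that $r=r_j\in[1/2,1]$. Write $x=r_{j-1}$, $y=r_{j+1}$ and $W_j=s_{j,j-1}+s_{j,j+1}+w_j\ge0$. We claim that
$$\delta(r,x\wedge r)+\delta(r,y\wedge r)\le2(2-1/r)^2\,W_j.\tag{A.5}$$
Let $e^0=2+x^2+y^2-r^2\ge1$. Then $\sqrt{e_j'}\le\sqrt{e^0}+\Delta_j-1$. Since $2r^2\ge r$,
$$W_j=r(r+x+y)+\beta_j^{\rm T}\beta_j'+2(\Delta_j-1)r^2\ge r\big(r+x+y-\sqrt{e^0}\big).$$
The last expression increases in $x$ and $y$, so we may replace these by $x\wedge r$ and $y\wedge r$.

Put $m=r+x$ and $m'=r+y$. We have $(r+x+y)^2-e^0=2(mm'-1)$ and $r(r+x+y)\le mm'$. If $mm'\ge1$, it follows that
$$W_j\ge\frac{r(mm'-1)}{r+x+y}\ge r^2\Big(1-\frac1{mm'}\Big).$$
If $mm'<1$, the final lower bound is negative and holds trivially.

Next, $m(2r-m)-(2r-1)=-(m-1)(1+x-r)$, and $1+x-r\geq 0$. Treating $m\ge1$ and $m\le1$ separately, we get
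$$\delta(r,x)=\{m(2r-m)\}^2(1-m^{-2})\le(2r-1)^2(1-m^{-2}).$$
Adding the same bound for $y$ and using $m^{-2}+m'^{-2}\ge2/(mm')$ proves (A.5).

*Step 3: edges between low vertices.* Call a vertex *high* if $e_j>1/2$ and *low* otherwise. A low vertex adjacent to a high vertex is a *flank*. For each edge with two low endpoints, assign $\delta(r_j,r_i\wedge r_j)-s_{ij}$ to endpoint $j$, and likewise to $i$. The two shares add to $c_{ij}$. There are three cases.

- A vertex with $r_j\le1/2$ receives at most zero.
- Any other low vertex that is not a flank receives at most $w_j$. This follows from (A.5), because $2(2-\sqrt2)^2<1$.
- A flank with $r_j=x>1/2$ has at most one such edge. It receives at most
$$\max_{0\le t\le x}t^2(2x-1-t)(2x+1-t)\le\tfrac4{27}(2x-1)^3(2x+1)\le\tfrac14\big(x^2-\tfrac14\big).$$

Put $\nu(x)=\frac14(x^2-\frac14)_+$ and $g(x)=\frac34\min(x^2,\frac14)$. Since $\psi(x^2)-\frac3{16}=(x^2-\frac14)(\frac34-x^2)$, we have
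$$\psi(x^2)-\nu(x)\ge g(x)\qquad\text{for }x^2\le1/2 .$$
To finish (A.3), it suffices to prove the following for each maximal run $\mathcal C$ of high vertices, where $x$ and $y$ are the values of $r$ at its two flanks:
$$\sum_{\text{edges meeting }\mathcal C}c_{ij}+\nu(x)+\nu(y)\le2\sum_{j\in\mathcal C}w_j.\tag{A.6}$$

*Step 4: a run with one vertex $j$.* By (A.4), the left side of (A.6) minus the right side is at most $2\psi(z_j)-g(x)-g(y)$.

- If $e_j\ge1$, then $z_j\ge1$ and $\psi(z_j)\le0$.
- If $e_j<1$ and $\max(x,y)>1/2$, then $z_j^2\ge e_j(9/4-e_j)\ge7/8$. Hence $2\psi(z_j)\le1-z_j^2\le1/8<g(x)+g(y)$.
- If $e_j<1$ and $x,y\le1/2$, then $\nu(x)=\nu(y)=0$. Now (A.6) follows directly from (A.5), whose right side is at most $2W_j$.

*Step 5: a run with at least two vertices.* For an end vertex $j$ of the run whose flank has $r$-value $x$, put $H_j=\psi(r_jx)-g(x)$. By (A.4) and $\gamma_{ij}\le r_ir_j$, it suffices to show that $\sum_{\mathcal C}(P_j+\sigma_j)$ is at least the sum of the two values $H_j$.

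We first note that
$$H_j\le\eta(e_j):=\frac{e_j}{4e_j+3}.$$
For $x\le1/2$, this follows by maximizing $r_jx-(e_j+3/4)x^2$. For $x>1/2$, we have $H_j\le1/16<\eta(e_j)$.

Call a high vertex *medium* if $e_j\le1$ and *large* otherwise. At a medium vertex, (A.4) and $2\psi(z)\le1-z^2$ give
$$P_j\ge\tfrac12(3e_j-1)(1-e_j)+\tfrac12e_j(e_{j-1}+e_{j+1})\ge\tfrac12e_je_{j-1}+\tfrac12e_je_{j+1}.\tag{A.7}$$
At a large vertex, $2\beta_j^{\rm T}\beta_j'\ge\|\beta_{j-1}+\beta_{j+1}\|^2-e_j-e_j'$ gives
$$P_j\ge(e_j'-e_j)\big(e_j-\tfrac12\big)+\tfrac12\|\beta_{j-1}+\beta_{j+1}\|^2\ge\tfrac12\|\beta_{j-1}+\beta_{j+1}\|^2.\tag{A.8}$$

By (A.7), each medium vertex can give $e_ie_j/2$ to each of its edges $\{i,j\}$. An edge inside the run with a medium endpoint then receives at least $\eta(e_i)+\eta(e_j)$. Indeed, if both endpoints are medium, it receives $e_ie_j\ge(e_i+e_j)/4$. If only one is medium, then
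$$\frac{\eta(e_i)+\eta(e_j)}{e_ie_j}\le\frac15+\frac27<\frac12 .$$
This pays for $H_j$ unless both the end vertex $j$ and its neighbor $i$ in the run are large.

In that remaining case, let $o$ be the flank of $j$, with $r_o=x$. By (A.8),
$$P_j+\tfrac12\sigma_i\ge\tfrac12\big(e_i+2\beta_i^{\rm T}\beta_o+\|\beta_o\|^2\big)\ge\tfrac12(r_i-\|\beta_o\|)^2\ge\tfrac12(1-x)^2 .$$
This exceeds $H_j$:

- For $x\le1/2$, the bound $\psi\le1/4$ shows that the difference is at least $\frac14-x+\frac54x^2>0$.
- For $x>1/2$, the bound $\psi(r_jx)\le\psi(x)$ shows that it is at least $\frac{11}{16}-2x+\frac32x^2>0$.

Each half of each $\sigma_i$ is used at most once, and all unused terms are nonnegative. This proves (A.6) and the lemma. ∎

**Proof of Theorem 1.** Let $A$ be an event of probability $p\in(0,1)$, and let $x=F^{-1}(p)$. By Assumption 1,
$$\mathbb E\{(x-S-v^{\rm T}Y)\mathbb I_A\}\le px-\int_0^pF^{-1}(t)\,{\rm d}t+\tau\|v\|^2/2 .$$
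Taking $v=-\mathbb E(Y\mathbb I_A)/\tau$ gives
$$\|\mathbb E(Y\mathbb I_A)\|^2\le2\tau\Big\{\mathbb E(S\mathbb I_A)-\int_0^pF^{-1}(t)\,{\rm d}t\Big\}.\tag{A.9}$$
This also holds for $p\in\{0,1\}$. The right side vanishes for $A=\{S\le x\}$. Hence $\mathbb E(Y\mid S)=0$ and $B(J^{\rm mvrs})=0$, which gives the identity in the theorem.

With $A=\{J\in T\}$, (A.9) is exactly (A.1) for the rescaled quantities $q_j/\Delta$, $a_j/\Delta$ and $b_j/\sqrt{k\tau\Delta}$. Lemma 1 yields (1), and in particular $L(J)\ge0$.

If $\Delta>4k\tau$ and $J$ is optimal, then $L(J)=0$. By (A.2), all $e_j$ vanish. After relabeling, $\{J\le j\}$ therefore minimizes $\mathbb E(S\mathbb I_A)$ among events of probability $j/k$. So it equals $\{F(S)\le j/k\}$ almost surely.

For sharpness, let $S$ be uniform on $[-k/2,k/2]$, and let $Y=\pm t u_2$ with an independent fair sign and $1/4<t^2<1/3$. Then $\Delta=1$, and Proposition 2(b) gives $\tau=t^2/k$. Merge two adjacent MVRS strata and split their union by the sign of $Y$. This gives $B=2t^2/k$ and $L=1/(2k)$, so (1) is an equality. Moreover $G_k>0$, while $4k\tau/\Delta=4t^2$ can be arbitrarily close to one. ∎

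## Appendix B. Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** In case (a), $S+v^{\rm T}Y$ has the law of $cS$, where $1\le c\le1+\lambda_2\|v\|^2/(2\lambda_1)$. Take expectations in $(x-cS)_+\le(x-S)_++(c-1)(-S)_+$.

In case (b), the function $x\mapsto\mathbb E\{(x-S)_+\mid\xi\}$ has an $m(\xi)$-Lipschitz derivative. Apply Taylor's inequality with increment $-v^{\rm T}Y$. The linear term has conditional mean zero. ∎

**Proof of Theorem 2.** Rescale so that $\lambda_1=1$ and $S=Z_1$.

(a) The first statement follows from Theorem 1 and Proposition 2(a).

For the second, let $\beta$ attain the maximum in (2), and put $t_j=F^{-1}(j/k)$. Define
$$I_j^K=-k\,\mathbb E(Z_1;\,Z_1\le t_j,\ \|Z\|\le K),$$
which tends to $I_j>0$ as $K\to\infty$. Fix a large $K$, set $\alpha_j=\epsilon\beta_j/I_j^K$, and let
$$U_j=\{\|Z\|\le K,\ Z_1\cos\alpha_j+Z_2\sin\alpha_j\le t_j\}\cup\{\|Z\|>K,\ Z_1\le t_j\}.$$
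For small $\epsilon$ these events are nested. Spherical symmetry gives $\mathbb P(U_j)=j/k$, so $\{J\le j\}=U_j$ defines a stratification. It also gives
$$-k\,\mathbb E(Z_1;U_j)=I_j-I_j^K(1-\cos\alpha_j),\qquad -k\,\mathbb E(Z_2;U_j)=I_j^K\sin\alpha_j ,$$
and the other coordinates have mean zero on $U_j$. By (A.2),
$$k\{B(J)-L(J)\}=\epsilon^2\Big\{\lambda_2\sum_j(\beta_j-\beta_{j-1})^2-\sum_j\Delta_j\beta_j^2/I_j^K\Big\}+O(\epsilon^4).$$
If $\lambda_2\underline\rho_k>1$, this is positive for large $K$ and small $\epsilon$.

(b) Put $c_j=\mathbb E(Z\mid J=j)$. Every unit projection of $Z$ has the law of $Z_1$, so $\|c_j\|\le q_k$. For $k=2$, this gives $R(J)\le q_2^2=R(J^{\rm mvrs})$.

Let $k=3$. For $x,y\in\mathbb R^3$ with zero coordinate sums, polarizing $2\sum x_j^4=\|x\|^4$ gives
$$6\sum_jx_j^2y_j^2=\|x\|^2\|y\|^2+2(x^{\rm T}y)^2 .$$
Choose such an $x$ of unit length with $a=(a_1,a_2,a_3)=\|a\|x$. Apply the identity to each coordinate of $(c_1,c_2,c_3)$ and add. The result is
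$$\sum_j\|c_j\|^2+2\|a\|^2\le6\sum_jx_j^2\|c_j\|^2\le6q_3^2 .$$
If $\lambda_2\le1/3$, then
$$3R(J)\le\|a\|^2+\tfrac13\Big(\sum_j\|c_j\|^2-\|a\|^2\Big)\le2q_3^2=3R(J^{\rm mvrs}).$$
Conversely, $I_j=\Delta_j=q_3$ for $j=1,2$. Taking $(\beta_1,\beta_2)=(1,-1)$ gives $\underline\rho_3\ge3$, and (a) applies.

(c) Since $I_j\le k\mathbb E|S|/2$ and $\sum(\beta_j-\beta_{j-1})^2\le4\sum\beta_j^2$, we have $\underline\rho_k\le\overline\rho_k$.

By Karamata's theorem, $F(x)-1/2\sim xf(x)$ as $x\downarrow0$. Its inverse $Q$ is therefore regularly varying of index one (Bingham et al., 1987, Section 1.5). As $Q$ is odd and monotone, $Q(s/k)/Q(1/k)\to s$ uniformly on bounded sets.

Now $q_j=\int_{j-1-k/2}^{j-k/2}Q(s/k)\,{\rm d}s$. For bounded $|j-k/2|$, it follows that $\Delta_j\sim Q(1/k)$, and also $I_j\sim k\mathbb E|S|/2$. Convexity of $Q$ on $[0,1/2)$ shows that the smallest gap occurs with $|j-k/2|\le2$. Hence $\Delta\sim Q(1/k)$.

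Finally, take $\beta_j=(-1)^j$ on $m$ consecutive central indices and zero elsewhere. This gives $\liminf\underline\rho_k/\overline\rho_k\ge(4m-2)/(4m)$. Let $m\to\infty$. ∎

## Appendix C. Proof of Theorem 3

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Lemma 2 locates the transition, and Lemma 3 controls the gain beyond it.

**Lemma 2.** *For the normal law, $\underline\rho_k>2(k-1)^2/\pi$ for all $k\ge2$.*

*Proof.* Take $\lambda_1=1$ and let $\mathcal I=\phi\circ\Phi^{-1}$. Then $I_j=k\mathcal I(j/k)$ and $\mathcal I''=-1/\mathcal I$.

We use the classical bound $\mathcal I(p)\ge4\phi(0)p(1-p)$. To verify it, note that the difference of the two sides is first concave and then convex on $[0,1/2]$. It vanishes at both endpoints and has zero derivative at $1/2$, so it is nonnegative.

Let $T$ have density $(1-|t|)_+$. Then
$$\Delta_j=2I_j-I_{j-1}-I_{j+1}=k^{-1}\,\mathbb E\big[1/\mathcal I\{(j+T)/k\}\big].$$
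The bound on $\mathcal I$ and partial fractions give
$$\frac{\Delta_j}{I_j}\le\frac{\pi k^2}{8j^2(k-j)^2}\Big(1+\frac{k-j}k\epsilon_j+\frac jk\epsilon_{k-j}\Big),\qquad \epsilon_j=\mathbb E\frac{T^2}{j^2-T^2}.$$
Here $\epsilon_1=2\log2-1<1/12+0.31$. For $j\ge2$, we have $\epsilon_j\le1/\{6(j^2-1)\}\le1/\{6(j+1)\}$.

Put $C=\binom{2k}k$, and use in (2) the vector
$$\beta_j=(-1)^j\binom{k-2}{j-1}=(-1)^j\binom kj\frac{j(k-j)}{k(k-1)} .$$
The numerator is $\binom{2k-2}{k-1}=Ck/(4k-2)$. Vandermonde's identity gives $\sum_{j=0}^{k-1}\binom kj\binom{k-1}j/(j+1)=C/(k+1)$. Hence the denominator is at most
$$\frac{\pi}{8(k-1)^2}\Big\{C-\frac73+\frac{C}{3(k+1)}+0.62\,k(k-1)\Big\}.$$
The lemma follows if the expression in braces is less than $2kC/(2k-1)$, that is, if
$$0.62\,k(k-1)-\frac73<\frac{C(k+4)}{3(2k-1)(k+1)} .$$
For $k=2,3,4,5$, the right side equals $4/3$, $7/3$, $16/3$ and $14$, and the inequality holds. At $k=5$ it holds even without the term $7/3$. From then on the right side at least doubles at each step, while $k(k-1)$ does not. ∎

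**Lemma 3.** *Let $W$ be standard normal, and let $p\ge0$ be a random variable with $\mathbb Ep=1$ and $\mathbb E(pW)\ge t\ge0$. Then $\mathbb Ep^3\ge(1+t^2)^2$. If $t^2\ge0.9$, then also $\mathbb Ep^3\ge e^{t^2+1/4}$.*

*Proof.* The first bound follows from $\mathbb Ep^3\ge(\mathbb Ep^2)^2$ and Bessel's inequality.

For the second, let $h=\{1+2t(W-t)/3\}_+$ and $\omega(s)=e^{-s}(1+2s/3)_+^{3/2}$. Since $\mathbb E(ph)\ge1$, Hölder's inequality and a shift of the normal density give
$$\mathbb Ep^3\ge(\mathbb Eh^{3/2})^{-2}=e^{t^2}\{\mathbb E\,\omega(tW)\}^{-2}.$$
For $s\le0$, we have $\omega(s)\le e^{-s^2/3}$. On $[0,\infty)$, $\omega$ decreases from one, and $\omega(0.9)<0.83$. Therefore
$$\mathbb E\,\omega(tW)\le\tfrac12(1.6)^{-1/2}+\tfrac12-0.17\,\mathbb P(W\ge1)<0.87<e^{-1/8}.\qquad∎$$

**Proof of Theorem 3.** Put $\kappa=(k/k_*)^2$ and $\Delta_0=\sqrt{2\pi\lambda_1}/k$. The variable $U=k\Phi(Z_1)$ is uniform on $[0,k]$ and independent of $Y$. Since $(\Phi^{-1})'\ge\sqrt{2\pi}$, the difference $S-\Delta_0U$ is a nondecreasing function of $U$. Hence $\Delta\ge\Delta_0$, and Theorem 1 with Proposition 2(a) gives
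$$B(J)\le\kappa L(J).\tag{A.10}$$

(a) If $k\le k_*$, then $\kappa\le1$ and (A.10) gives $G_k=0$. If $k\ge k_*+1$, then $\lambda_1/\lambda_2\le2(k-1)^2/\pi<\underline\rho_k$, and Theorem 2(a) applies.

(b) Consider any nondecreasing function of $U$. Its vector of stratum means under $J$ is majorized by the corresponding vector under MVRS, and so is a convex combination of permutations of that vector. By the rearrangement inequality, the inner product of the mean vectors of two such functions is largest under MVRS. Expanding $S=\Delta_0U+(S-\Delta_0U)$ in $L(J)$ therefore gives
$$L(J)\ge\Delta_0^2\{\mathbb E\operatorname{Var}(U\mid J)-1/12\}.$$

Let $p_j=k\,\mathbb P(J=j\mid Y)$ and $M=k^{-1}\sum_j\mathbb Ep_j^3$. Given $Y$ and $J=j$, the density of $U$ is at most $1/p_j$, so its variance is at least $p_j^2/12$. Thus $\mathbb E\operatorname{Var}(U\mid J)\ge M/12$.

Write $g=B(J)/\lambda_2$ and $\ell=\kappa L(J)/\lambda_2$. Since $\Delta_0^2=4\lambda_2/\kappa$, we have shown that
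$$\ell\ge g,\qquad \ell\ge(M-1)/3 .$$

We claim that $\ell\ge e^{g-1}$ when $g\ge1$. Lemma 3 applies to $p_j$ with $t_j=\|b_j\|/\sqrt{\lambda_2}$, where $W$ is the standardized projection of $Y$ on $b_j$. The average of the $t_j^2$ is $g$.

- Suppose that $1\le g\le1.9$. Jensen's inequality gives $M\ge(1+g)^2$, so $\ell\ge(g^2+2g)/3$. This lower bound is log-concave and is at least $e^{g-1}$ at both endpoints, hence throughout the interval.
- Suppose that $g\ge1.9$. Then $\mathbb Ep_j^3\ge e^{g+1/4}(1+t_j^2-g)$ for every $j$. For $t_j^2\ge0.9$ this follows from Lemma 3 and convexity, and otherwise the right side is negative. Averaging gives $M\ge e^{g+1/4}\ge1+3e^{g-1}$, where we used $(e^{1/4}-3/e)e^{1.9}>1$.

Finally, $B(J)-L(J)=\lambda_2(g-\ell/\kappa)$. For $g\le1$, the bracket is at most $1-1/\kappa\le\log\kappa$. For $g\ge1$, it is at most $g-e^{g-1}/\kappa\le\log\kappa$. This proves (3).

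(c) Let $m=\lfloor k/k_*\rfloor$ and fix $K>0$. Group the MVRS strata contained in $\{|Z_1|\le K\}$ into consecutive blocks of $m$, leaving any remainder unchanged. Since $m/k\to0$, the blocks have total probability $\mathbb P(|Z_1|\le K)+o(1)$.

Divide each block into $m$ new strata according to which of $Z_2,\dots,Z_{m+1}$ is largest. The expected maximum of these variables is asymptotic to $\sqrt{2\log m}$, so
$$B(J)\ge\{\mathbb P(|Z_1|\le K)+o(1)\}\,2\lambda_2\log m .$$
The loss $L(J)$ is at most the largest squared width of a block in the variable $S$. This is at most $\lambda_1m^2/\{k\phi(K)\}^2\le2\lambda_2/\{\pi\phi(K)^2\}$. Divide by $2\lambda_2\log(k/k_*)$, pass to the limit, and then let $K\to\infty$. ∎

## Appendix D. Proof of Theorem 4

Let $\mathcal W_2$ be the quadratic Wasserstein distance. For a law $\mu$ on $\mathbb R^d$ with finite second moment, define
$$D(\mu)=\inf_{c_1,\dots,c_k}\mathcal W_2\Big(\mu,\frac1k\sum_j\delta_{c_j}\Big).$$
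This functional is 1-Lipschitz with respect to $\mathcal W_2$.

For the law $\mu$ of $\varphi$, we have $D(\mu)^2=\mathbb E\|\varphi\|^2-\sup_JR(J)$. For the empirical law $\mu_N$ of the $\hat\varphi_i$, we have $D(\mu_N)^2=\min\operatorname{tr}V_N^{\rm str}$, because a transportation problem with integer margins has an integer optimal solution.

The empirical law of the $\varphi_i$ converges almost surely to $\mu$, weakly and in second moment, and hence in $\mathcal W_2$ (Villani, 2009, Theorem 6.9). By the hypothesis, $\mathcal W_2(\mu_N,\mu)\to0$ in probability. Therefore
$$\min\operatorname{tr}V_N^{\rm str}\to\mathbb E\|\varphi\|^2-\sup_JR(J)\quad\text{in probability.}$$

Since $F$ is continuous, the empirical distribution function of the $\tilde S_i$ converges uniformly to $F$ in probability. By uniform continuity of $F$, the normalized rank of $\tilde S_i$ differs from $F(S_i)$ by $o_P(1)$ on average. The $F(S_i)$ are uniform, so the fraction of observations whose label differs from $\lceil kF(S_i)\rceil$ is $o_P(1)$.

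The Cauchy–Schwarz inequality and the law of large numbers now show that the $j$th stratum mean converges in probability to $\mathbb E(\varphi\mid J^{\rm mvrs}=j)$. Hence $\operatorname{tr}V_N^{\rm mvrs}\to\mathbb E\|\varphi\|^2-R(J^{\rm mvrs})$ in probability. Subtracting the two limits completes the proof. ∎
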